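# A Short Proof of Crouzeix's Theorem on Gâteaux- and Fréchet-Differentiability of Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouzeix proved that a quasiconvex function on $\mathbb R^n$ is Fréchet-differentiable at every point where it is Gâteaux-differentiable. We obtain this theorem by applying the definition of quasiconvexity to two convex combinations. The function may take infinite values, and no continuity is assumed. The proof needs no separation theorem or auxiliary function, and it treats zero and nonzero derivatives together. A second short argument recovers the stronger form of the theorem, which assumes only finite two-sided derivatives in all directions.

**Key Words.** Quasiconvex functions, Gâteaux-differentiability, Fréchet-differentiability, directional derivatives.

## 1. Introduction

Consider a function $f:\mathbb R^n\to[-\infty,+\infty]$ and a point $x_0$ with $f(x_0)$ finite. Whenever the limit exists, write

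$$f'(x_0,h)=\lim_{t\to0_+}\frac{f(x_0+th)-f(x_0)}{t}.$$

We call $f$ *weakly Gâteaux-differentiable* at $x_0$ if this limit exists and is finite for all $h$, with $f'(x_0,-h)=-f'(x_0,h)$. We call it *Gâteaux-differentiable* at $x_0$ if, in addition, $f'(x_0,\cdot)$ is linear. It is *Fréchet-differentiable* at $x_0$ if some linear form $L$ satisfies

$$f(x_0+x)=f(x_0)+L(x)+o(\|x\|),\qquad x\to0.$$

Crouzeix (Ref. 1) showed that the three notions agree for quasiconvex functions. Section 2 gives a short proof of his main result, the passage from Gâteaux- to Fréchet-differentiability. Section 3 deals with weak Gâteaux-differentiability. Neither proof relies on a result from the references.

We write $e_1,\dots,e_n$ for the standard basis and use the norm $\|x\|=\sum_i|x_i|$. The closed ball with center $h$ and radius $\epsilon$ is then the convex hull of the $2n$ points $h\pm\epsilon e_i$.

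The function $f$ is *quasiconvex* if its value at any point of a segment is at most the larger of its values at the endpoints. By induction, this is equivalent to

$$f(y)\le\max[f(y_1),\dots,f(y_r)],\qquad\text{whenever } y\in\operatorname{conv}\{y_1,\dots,y_r\}.\tag{1}$$

## 2. From Gâteaux-Differentiability to Fréchet-Differentiability

The proof in Ref. 1 establishes four separate estimates: an upper and a lower one when the derivative is zero, and two more when it is not. It uses two lemmas, supporting hyperplanes of level sets, a reduction to the plane, and auxiliary functions bounding $f$ from above and below.

Chabrillac and Crouzeix (Ref. 2) later derived properties of quasiconvex functions from those of monotone functions; see also the survey in Ref. 3 and, for Banach spaces, Ref. 4. The principle is as follows. Suppose that a set $\{f\le\lambda\}$ has an interior point and that $x_0$ lies outside its closure. Then, near $x_0$, $f$ is monotone with respect to a cone with nonempty interior, so its difference quotients can be squeezed between quotients in fixed directions. To reach the full theorem in this way, one must also verify the condition on the closure and handle the case where $\{f<f(x_0)\}$ has empty interior. (We describe this method from memory and from Ref. 4, not having had the full texts of Refs. 2 and 3.)

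The proof below borrows from both approaches. Step (A) is the argument that opens Case C1 of Ref. 1, recentered at an arbitrary direction. Step (B) uses fixed points where $f<f(x_0)$, as do Case C1 and the monotone approach. The simplification is to choose these points as a basis of the space spanned by a sequence along which differentiability fails. One convex combination then gives the whole lower estimate, and no interior point, monotonicity cone or semicontinuity property is needed.

**Theorem 2.1** (Ref. 1, Theorem 2.1). Let $f:\mathbb R^n\to[-\infty,+\infty]$ be quasiconvex. If $f$ is finite and Gâteaux-differentiable at $x_0$, then it is Fréchet-differentiable at $x_0$.

**Proof.** Translate so that $x_0=0$ and $f(0)=0$, and put $L=f'(0,\cdot)$. Suppose that the conclusion fails. By compactness of the unit sphere and of $[-\infty,+\infty]$, there are points $x^k=t_kh^k$, with $\|h^k\|=1$, such that

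$$t_k\to0_+,\qquad h^k\to h,\qquad f(x^k)/t_k\to\alpha\in[-\infty,+\infty],\qquad\alpha\ne L(h).$$

(A) Let $\epsilon>0$. For large $k$, we have $\|h^k-h\|\le\epsilon$, so $x^k$ is a convex combination of the points $t_k(h\pm\epsilon e_i)$. Apply (1), divide by $t_k$, and let $k\to\infty$ to get

$$\alpha\le\max_{i,\pm}L(h\pm\epsilon e_i).$$

Letting $\epsilon\to0$ gives $\alpha\le L(h)$, and hence $\alpha<L(h)$. After dropping finitely many terms, we therefore have $f(x^k)<L(x^k)$ for all $k$.

(B) Each line $\mathbb Rx^k$ contains a point where $f<0$: take $x^k$ if $L(x^k)\le0$, and $-sx^k$ with small $s>0$ otherwise. Thus the linear span $V$ of all the $x^k$ has a basis $b_1,\dots,b_m$ with every $f(b_i)<0$. Since $V$ is closed, $h\in V$.

Let $\epsilon>0$ and $p=h+\epsilon\sum_ib_i$, and write $p-h^k=\sum_ic_{ki}b_i$. Each coordinate $c_{ki}$ tends to $\epsilon$, and so is positive for large $k$. For such $k$, put $s_k=t_k/(1+t_k\sum_ic_{ki})$. Then

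$$s_kp=\frac{x^k+t_k\sum_ic_{ki}b_i}{1+t_k\sum_ic_{ki}}$$

is a convex combination of $x^k,b_1,\dots,b_m$. By (1),

$$\frac{f(s_kp)}{t_k}\le\max\left[\frac{f(x^k)}{t_k},\frac{f(b_1)}{t_k},\dots,\frac{f(b_m)}{t_k}\right].$$

The left side tends to $L(p)$, because $s_k/t_k\to1$. The right side tends to $\alpha$, because each $f(b_i)/t_k\to-\infty$. Hence $L(p)\le\alpha$. Letting $\epsilon\to0$ gives $L(h)\le\alpha$, which contradicts (A). $\square$

**Remark 2.1.** Step (A) uses only the pointwise convergence of the quasiconvex functions $f(t_k\,\cdot)/t_k$ to $L$. Such convergence alone cannot give the lower estimate. Indeed, take distinct points $h^k\to h$, and let $g_k$ equal $-1$ at $h^k$ and $0$ elsewhere. The $g_k$ are quasiconvex and converge pointwise to $0$, yet $g_k(h^k)=-1$. The points $b_i$, which do not shrink with $t_k$, supply the missing information.

## 3. Two-Sided Directional Derivatives

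In Ref. 1 (Propositions 3.6 and 3.7), linearity of a two-sided directional derivative is deduced from a study of the continuity and convexity of positively homogeneous quasiconvex functions. We use only the classical rescaling that proves subadditivity of a gauge (for related results, see Ref. 5), applied to two of three vectors with sum zero.

**Proposition 3.1** (Ref. 1, Proposition 3.7). Let $f:\mathbb R^n\to[-\infty,+\infty]$ be quasiconvex. If $f$ is finite and weakly Gâteaux-differentiable at $x_0$, then it is Gâteaux- and Fréchet-differentiable at $x_0$.

**Proof.** The function $\theta=f'(x_0,\cdot)$ is finite, odd and positively homogeneous. By Theorem 2.1, it suffices to show that $\theta$ is additive.

For $0<s<1$, the point $x_0+t(u+v)$ lies on the segment joining $x_0+tu/s$ to $x_0+tv/(1-s)$. Applying (1) to the difference quotients and letting $t\to0_+$, we obtain

$$\theta(u+v)\le\max\left[\frac{\theta(u)}{s},\frac{\theta(v)}{1-s}\right].\tag{2}$$

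Now let $u+v+w=0$. Among the numbers $\theta(u),\theta(v),\theta(w)$, either two are negative or two are nonnegative. Relabel so that these are $\theta(u)$ and $\theta(v)$. Take $a>\theta(u)$ and $b>\theta(v)$, close enough to these values that $ab>0$. With $s=a/(a+b)$, inequality (2) gives

$$-\theta(w)=\theta(u+v)\le a+b.$$

Letting $a$ and $b$ decrease to $\theta(u)$ and $\theta(v)$, we find that

$$\theta(u)+\theta(v)+\theta(w)\ge0.$$

This holds for every triple with sum zero, and in particular for $-u,-v,-w$. Since $\theta$ is odd, equality follows. Thus $\theta(u+v)=\theta(u)+\theta(v)$ for all $u$ and $v$. $\square$

## References

1. CROUZEIX, J. P., *About Differentiability of Order One of Quasiconvex Functions on $R^n$*, Journal of Optimization Theory and Applications, Vol. 36, pp. 367–385, 1982.
2. CHABRILLAC, Y., and CROUZEIX, J. P., *Continuity and Differentiability Properties of Monotone Real Functions of Several Real Variables*, Mathematical Programming Study, Vol. 30, pp. 1–16, 1987.
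3. CROUZEIX, J. P., *Continuity and Differentiability of Quasiconvex Functions*, Handbook of Generalized Convexity and Generalized Monotonicity, Edited by N. Hadjisavvas, S. Komlósi, and S. Schaible, Springer, New York, New York, 2005.
4. RABIER, P. J., *Differentiability of Quasiconvex Functions on Separable Banach Spaces*, arXiv:1301.2852, 2013.
5. NEWMAN, P., *Some Properties of Concave Functions*, Journal of Economic Theory, Vol. 1, pp. 291–314, 1969.
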